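# Integral Flows With Set-Constraints on Arbitrary Sets of Arcs

Claude

*Autonomous unpublished manuscript*

A network flow problem keeps its integral solutions when polymatroids constrain the arcs entering and leaving each node. We ask which other families of arc sets can carry arbitrary polymatroids without loss of integrality. For every network we characterize these families and recognize them in polynomial time. In a 4-connected nonplanar network there are no others, apart from trivial variants. In a 4-connected planar network without antiparallel arcs there is exactly one other kind, made of pairs of arcs on a common face. For a single set with $\delta$ arcs outside its largest star, integer optimization takes at most $2^\delta$ times polynomially many oracle calls. In a $k$-connected network a deterministic algorithm needs $2^{\Omega(\min\{\delta,k\})}$ calls.

## I. INTRODUCTION

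Hassin [12] added to the minimum cost flow problem bounds on the total flow through sets of arcs. He solved the case in which the bounds form one polymatroid on the arcs leaving each node and another on the arcs entering it. Nothing in the formulation requires the sets to be at nodes. This paper asks where else they can be put, and shows that in a well-connected network his choice is essentially forced.

Sec. II states the problem and reviews earlier work. Sec. III motivates the method in a case without conservation equations. Sec. IV characterizes, for every network, the families of sets which preserve integrality, and gives a polynomial test. Sec. V describes these families explicitly for 3-connected networks without antiparallel arcs, when each set has at least three arcs. Sec. VI describes them for 4-connected networks, with antiparallel arcs excluded in the planar case. Sec. VII bounds the number of oracle calls needed when a set is not at a node.

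## II. NOTATION AND TERMINOLOGY

A network is a loopless digraph $D=(N,A)$ with $A\subseteq N\times N$. Arcs $(v,w)$ and $(w,v)$ are *antiparallel*. The underlying simple undirected graph is $G$, and it is assumed connected. Paths and cycles may traverse arcs in either direction, and two antiparallel arcs form a cycle. A *star* at $v$ is either the set of all arcs leaving $v$ or the set of all arcs entering $v$.

We write $x(S)=\sum_{e\in S}x_e$, and $\partial x(v)$ for the flow leaving $v$ less the flow entering it. A *circulation* is a vector $z$ with $\partial z=0$, unrestricted in sign. A *rank function* is an integer valued, nondecreasing, submodular set function which vanishes on the empty set.

Given a family $\mathcal F=(F_1,\dots,F_m)$ of subsets of $A$, and a rank function $r_j$ on each $F_j$, the problem is to

$$\text{maximize } \sum_{e\in A}c_ex_e \tag{1}$$

subject to

$$\partial x=b,\qquad 0\le x\le u,\qquad x(S)\le r_j(S)\quad \forall j,\ \forall S\subseteq F_j .$$

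We call $\mathcal F$ *admissible* if every vertex of this polytope is integral, for all integer $b,u$ and all rank functions $r_j$.

A constraint on one arc is just a capacity, and two polymatroids on the same two arcs intersect in a polymatroid. We therefore assume that $|F_j|\ge2$ and that no two-element set is listed twice.

The family is *nodal* if each member lies in a star and members lying in the same star are disjoint. This is the model of [12], introduced independently by Lawler and Martel [14]. In a plane drawing, a pair of arcs is *facial* if some face lies to the left of one arc and to the right of the other. The family is *facial* if $D$ has a plane drawing in which every member is a facial pair.

Many sufficient conditions for integrality are known, from the theorems of Edmonds [5] and Edmonds and Giles [6] to the recent one in [1]. The work closest to our question concerns a single set or a single added constraint. Granot and Veinott [9] studied pairs of arcs which no cycle traverses in the same direction. Murota and Shioura [16] proved that the optimal value is discretely concave in the capacities of a set of pairwise such arcs, which in essence settles the case $m=1$. Gerards [8] gives the structure of the regular matroids obtained by adding one row to an incidence matrix. The link between unimodularity and integral intersections which underlies Sec. IV was developed in general by Danilov and Koshevoy [3]. We know of no earlier classification of admissible families. As the following example shows, their members cannot be examined one at a time.

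**Example.** Take the arcs $f=(0,1)$, $g=(0,2)$, $e=(0,3)$, $(1,2)$ and $(3,0)$, with unit capacities. One unit is sent from node 0 to node 2, so $x_f+x_g=1$. Each of the constraints $x_e+x_f\le1$ and $x_e+x_g\le1$ is nodal by itself. Under both, the maximum of $x_e$ is $1/2$.

## III. INTERSECTION OF SEVERAL POLYMATROIDS

Let $F_1,\dots,F_m$ be subsets of a finite set $E$, and consider the polytope

$$0\le x\le u,\qquad x(S)\le r_j(S)\quad\forall j,\ \forall S\subseteq F_j. \tag{2}$$

It is integral when $m=2$ [5]. It arises from (1) by representing each $e\in E$ by an arc $(s,e)$, adding a return arc $(e,s)$ of large capacity, and taking $b=0$.

An *odd cycle of sets* consists of distinct elements $e_1,\dots,e_t$ and distinct indices $j_1,\dots,j_t$, with $t\ge3$ odd, such that $e_i,e_{i+1}\in F_{j_i}$ cyclically. Given one, let $r_{j_i}$ impose only $x_{e_i}+x_{e_{i+1}}\le1$, and give all other elements capacity zero. Then the vector with value $1/2$ on the cycle is a vertex of (2).

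This construction uses only bounds on pairs, and a rank function is free to ignore the rest of its set. The next section shows that in every network, whenever integrality can fail, it already fails for bounds on pairs. In particular, odd cycles of sets are the only obstacle in (2).

## IV. AN INTEGRALITY THEOREM

Let $\Lambda$ be the lattice of integer circulations and let $n$ be its rank. The *determinant* of $n$ linear forms is computed in a basis of $\Lambda$.

A *block system* is a choice, for each $j$, of some disjoint nonempty subsets of $F_j$, called *blocks*. Its *forms* are the coordinates $x_e$, $e\in A$, and the sums $x(B)$ over its blocks. It is *unimodular* if any $n$ of its forms have determinant $0$ or $\pm1$. The empty block system is unimodular, because independent coordinates correspond to the arcs outside a spanning tree.

An *obstruction* consists of a circulation $z$ with values in $\{0,\pm1\}$ and a block system whose blocks are pairs. One pair $\{e,f\}$ is distinguished, the others are called *ties*, and we require:

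(i) $z_e=z_f=1$;

(ii) $z(T)=0$ for every tie $T$;

(iii) every circulation $y$ which vanishes outside the support of $z$, and satisfies $y(T)=0$ for every tie, is a multiple of $z$.

Finally we define a matrix $M$. It has a row for each node but one, and a row $(j,e)$ for each $j$ and each $e\in F_j$. Each arc $e$ has a column, namely its incidence column with an additional 1 in every row $(j,e)$.

For each $j$, let $K_j$ be an arbitrarily oriented complete graph on $F_j$ and one extra node $o_j$. Each edge of $K_j$ also has a column, namely its incidence column placed in the rows $(j,\cdot)$, with the entry of $o_j$ omitted.

**Theorem 1.** The following are equivalent.

(a) $\mathcal F$ is admissible.

(b) There is no obstruction.

(c) Every block system is unimodular.

(d) Every square submatrix of $M$ which uses all the rows has determinant $0$ or $\pm1$.

These conditions can be tested in polynomial time.

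*Proof:* (a) implies (b). Given an obstruction, choose a strictly positive integer vector $x^0$ and put $b=\partial x^0$. Let $u=x^0+1$ on the support of $z$ and $u=x^0$ elsewhere. Impose

$$x(T)\le x^0(T)\ \text{ for each tie } T,\qquad x_e+x_f\le x^0_e+x^0_f+1 .$$

The pairs chosen in one $F_j$ are disjoint, so these bounds come from a rank function on $F_j$. It is the direct sum of a function constant on the nonempty subsets of each pair and a large multiple of cardinality on the remaining arcs.

The point $x^0+z/2$ is feasible. It meets with equality all the displayed bounds and the capacities outside the support of $z$. By (iii) and (i) these equations determine it, so it is a fractional vertex.

(b) implies (c). Take a block system which is not unimodular and has as few blocks as possible. Let its forms $\varphi_1,\dots,\varphi_n$ have determinant at least 2 in absolute value. One of them is a block sum, say $\varphi_n=x(B)$.

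The map $\psi\mapsto\det(\varphi_1,\dots,\varphi_{n-1},\psi)$ is evaluation at a nonzero $z\in\Lambda$, which spans the common kernel of $\varphi_1,\dots,\varphi_{n-1}$. Each $z_e$ is a determinant of forms of the system without $B$, so $z_e\in\{0,\pm1\}$ by minimality. Since $|z(B)|\ge2$, after negating $z$ if necessary there are two arcs $e,f\in B$ with $z_e=z_f=1$.

If the sum over a block $B'$ occurs among $\varphi_1,\dots,\varphi_{n-1}$, then $z(B')=0$. The arcs of $B'$ in the support of $z$ can therefore be divided into pairs of opposite sign. Take all these pairs as ties. A circulation as in (iii) is annihilated by $\varphi_1,\dots,\varphi_{n-1}$, so it is a multiple of $z$. This is an obstruction.

(c) implies (a). Let $x$ be a vertex. The sets $S\subseteq F_j$ with $x(S)=r_j(S)$ are closed under union and intersection, and their equations are spanned by those of a maximal chain. The successive differences of this chain are disjoint blocks on which $x$ has integer sums.

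Thus $x$ is determined by $\partial x=b$ and by integer values of $n$ forms of one block system. Choose an integer vector $x^0$ with $\partial x^0=b$. These forms have determinant $\pm1$ and are integral at the circulation $x-x^0$. Hence $x-x^0\in\Lambda$.

(c) is equivalent to (d). Consider a square submatrix using all rows, with columns $A'\subseteq A$ and $Y_j\subseteq E(K_j)$. It is singular unless every $Y_j$ is a forest, so suppose they are. Take as blocks the node sets of those components of $Y_j$, including isolated nodes, which do not contain $o_j$.

In each block, add all the other rows to one chosen row. That row becomes zero on $Y_j$ and represents $x(B)$ on $A'$. The unchosen rows $(j,\cdot)$ meet the columns $Y_j$ in a square matrix of determinant $\pm1$, and these columns are zero in all other rows.

Up to sign, the determinant is therefore that of the node rows and block rows, restricted to $A'$. The node rows map $\mathbb Z^A$ onto $\mathbb Z^{|N|-1}$ with kernel $\Lambda$. So this is, up to sign, the determinant on $\Lambda$ of the block sums together with the coordinates $x_e$, $e\notin A'$. Conversely, any $n$ distinct forms of a block system arise in this way.

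For the test, a spanning tree of $G$ and the edges at the nodes $o_j$ give a square submatrix $M_0$ of determinant $\pm1$. Condition (d) says that $M_0^{-1}M$ is totally unimodular. This can be decided in polynomial time by Seymour's decomposition [18, Chs. 19–20]. ∎

If $D$ is strongly connected, $x^0$ in the first part of the proof can be a circulation. Admissibility is then the same if we require $b=0$, as in [12].

The theorem also covers the upper and lower bounds of [12, Sec. VII], when they are integral and satisfy the cross inequality used there. Such bounds define the projection of a base polyhedron on $F_j\cup\{o_j\}$ [7]. Its faces are again given by integer sums on disjoint blocks of $F_j$, so the proof that (c) implies (a) applies.

**Corollary 1.** If $\mathcal F$ is admissible, $c$ is integral and (1) is feasible, then the dual of (1) has an integral optimal solution.

*Proof:* By uncrossing, some optimal dual solution is supported on a chain in each $F_j$. On circulations, the objective is then a nonnegative combination of chain sums and forms $\pm x_e$ whose constraints are tight at an optimum. By Carathéodory's theorem we may take these forms to be independent.

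Replacing each chain by its successive differences is an integral change of forms with an integral inverse. The resulting forms can be completed by coordinates to $n$ forms of determinant $\pm1$. Hence the coefficients are integers. What remains of $c$ is integral and orthogonal to all circulations, so it is given by integer node potentials. ∎

**Corollary 2.** The polytope (2) is integral for all integer $u$ and all rank functions if and only if there is no odd cycle of sets.

*Proof:* Necessity was shown in Sec. III. For sufficiency, suppose the network of Sec. III has an obstruction. Its circulations are arbitrary vectors on $E$, so by (iii) the ties connect the support of $z$. Signs alternate along ties. Thus $e$ and $f$ are joined by a path with an even number of ties.

Adding $\{e,f\}$ gives an odd cyclic sequence of distinct elements, with a set assigned to each consecutive pair. The two sets on either side of an element have different indices, because blocks of one set are disjoint. Take a shortest sequence with these properties. If an index were repeated, cutting there would give two such sequences, one of them odd. So the indices are distinct, and we have an odd cycle of sets. ∎

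Incidence matrices without odd cycles are the restricted totally unimodular matrices studied in [22]. The corollary shows that each of their rows may be replaced by a whole polymatroid, and that no other $0,1$ matrix allows this.

## V. THREE-CONNECTED NETWORKS

When an arc $e$ is incident with a node under discussion, $e'$ denotes its other end.

**Lemma 1.** Nodal families and facial families are admissible.

*Proof:* We verify (c). In the nodal case, suppose a block lies in a star at $v$. Move the ends of its arcs from $v$ to a new node, and join this node to $v$ by a new arc. Do this for all blocks. The lattice of circulations is unchanged, and every form becomes a coordinate, up to sign.

In the facial case we use face potentials, as in [11]. The integer circulations are the vectors

$$z_e=\pi(\text{face left of }e)-\pi(\text{face right of }e),$$

where $\pi$ is integral and is zero on one fixed face. In the sum over a facial pair, the potential of the common face cancels. Thus every form is a difference of two potentials, and such forms make a totally unimodular matrix. ∎

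**Example.** Direct the five spokes of a wheel away from the hub, and let $\mathcal F$ consist of the five pairs of consecutive spokes. This family is an odd cycle of sets and is not nodal. It is facial, and therefore admissible.

**Lemma 2.** Let $\mathcal F$ be admissible.

(a) No cycle traverses two arcs of one $F_j$ in the same direction.

(b) Let $e,f,g$ be distinct arcs of a star at $w$, with $\{e,f\}\subseteq F_j$, $\{e,g\}\subseteq F_k$ and $j\ne k$. Then $G$, with the edge $we'$ deleted, has no two node-disjoint paths joining $f'$ to $g'$ and $e'$ to $w$.

*Proof:* A cycle violating (a) is an obstruction without ties.

Paths violating (b) give a cycle through $f,g$ and a cycle through $e$, which meet only at $w$. Send one unit around each so that $z_e=z_g=1$, and hence $z_f=-1$. The tie $\{e,f\}$ fixes the ratio of the flows on the two cycles. With the distinguished pair $\{e,g\}$ we have an obstruction. ∎

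We use the following result of Lovász [15, Problem 6.67]: three pairwise disjoint edges of a 3-connected graph lie on a cycle unless their removal disconnects the graph.

**Lemma 3.** Let $G$ be 3-connected and $\mathcal F$ admissible. If two arcs of $F_j$ have a common end, then $F_j$ lies in a star. Otherwise $F_j$ is a pair, or consists of three arcs whose edges form an edge cut of $G$.

*Proof:* By Lemma 2(a), no two arcs of $F_j$ are antiparallel, and no cycle contains three arcs of $F_j$.

Suppose $e,f\in F_j$ meet at $v$, and $g\in F_j$ is not incident with $v$. Since $G-v$ is 2-connected, it has two disjoint paths from $\{e',f'\}$ to the ends of $g$. These give a cycle through $e,f,g$, a contradiction. So all arcs of $F_j$ are incident with $v$. Any two of them lie on a cycle, so by Lemma 2(a) they all leave $v$ or all enter it.

If the arcs of $F_j$ are pairwise disjoint, any three of them form an edge cut by Lovász's theorem. If there were four, the symmetric difference of two such cuts would be a cut with two edges, which is impossible. ∎

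**Lemma 4.** Let $G$ be 3-connected and $\mathcal F$ admissible. Suppose $F_j$ and $F_k$, $j\ne k$, lie in the same star at a node $w$ with at least four neighbors. If $|F_j|\ge3$, then $F_j\cap F_k=\emptyset$.

*Proof:* Suppose $e\in F_j\cap F_k$. Choose $g\in F_k-\{e\}$, then $f\in F_j-\{e,g\}$, and then a neighbor $p$ of $w$ other than $e',f',g'$. If $g\notin F_j$, choose $p=h'$ with $h\in F_j-\{e,f\}$.

The graph $G-w$ has two disjoint paths from $\{e',g'\}$ to $\{f',p\}$. If they join $g'$ to $f'$ and $e'$ to $p$, adding the edge $pw$ contradicts Lemma 2(b). So they join $e'$ to $f'$ and $g'$ to $p$. We then obtain the same contradiction by interchanging $e$ and $g$ if $g\in F_j$, and by interchanging $f$ and $h$ if $g\notin F_j$. ∎

A *directed cut* is the nonempty set of arcs leaving a set of nodes which no arc enters.

**Theorem 2.** Suppose $G$ is 3-connected, $D$ has no antiparallel arcs, and every $F_j$ has at least three arcs. Then $\mathcal F$ is admissible if and only if the members which are not directed cuts of three arcs form a nodal family.

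*Proof:* Every circulation sums to zero on a directed cut. If the cut has three arcs, each of its block sums is zero or, up to sign, a coordinate. Such members do not affect condition (c), so sufficiency follows from Lemma 1.

Conversely, let $\mathcal F$ be admissible. If a member is an edge cut of three arcs, any two of its arcs lie on a cycle which avoids the third. By Lemma 2(a) the cut is directed. By Lemma 3, every member which is not such a cut lies in a star. Its center has at least four neighbors, since otherwise the member would be a directed cut of three arcs. Lemma 4 completes the proof. ∎

## VI. FOUR-CONNECTED NETWORKS

A *separation* of a graph is a pair $(X,Y)$ of node sets which cover all nodes, with no edge between $X-Y$ and $Y-X$. We use the two paths theorem of Seymour [19] and Thomassen [21], in the form given in [17, (2.4)].

*Let $p_1,p_2,p_3,p_4$ be distinct nodes of a graph. Suppose there is no separation $(X,Y)$ with $|X\cap Y|\le3$, with all four nodes in $X$, and with $|Y-X|\ge2$. Then either there are disjoint paths from $p_1$ to $p_3$ and from $p_2$ to $p_4$, or the graph can be drawn in a disc with $p_1,p_2,p_3,p_4$ on the boundary in this order.*

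To *split off* two arcs of a star at $v$ is to move their ends from $v$ to a new node $v^*$, and to join $v$ and $v^*$ by a new arc.

**Lemma 5.** Let $\mathcal F$ be admissible, and split off two arcs of $F_j$ which lie in one star. Then the members other than $F_j$ form an admissible family in the new network.

*Proof:* The lattice of circulations is unchanged. The new coordinate is, up to sign, the sum over a block of $F_j$. So condition (c) is inherited. ∎

A *defect* of a family is one of the following:

(A) a member $\{e,f\}$ whose arcs have four distinct ends;

(B) two members $\{e,f\}$ and $\{e,g\}$ lying in the same star.

In both cases the arcs of the defect are incident with exactly four nodes.

**Lemma 6.** Let $G$ be 4-connected. Let $D^*$ be either $D$ or, if $D$ has no antiparallel arcs, a network obtained from $D$ by splitting off two arcs at a node $v$. Let $H$ be its underlying graph. Suppose an admissible family in $D^*$ has a defect whose four nodes do not include both $v$ and $v^*$. Then $H$ has a plane drawing in which the pairs of the defect are facial.

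*Proof:* We first check the hypothesis of the two paths theorem for the four nodes. Suppose $H$ has a separation $(X,Y)$ of the excluded kind. Contract $vv^*$, if it is present. We obtain a separation of $G$ whose sides share at most three nodes.

The image of $X$ contains four distinct nodes, so it is not contained in the image of $Y$. Since $|Y-X|\ge2$, the image of $Y$ is not contained in the image of $X$. This contradicts 4-connectivity. The hypothesis also holds after deleting an edge between two of the four nodes, since both its ends are in $X$.

In case (A), Lemma 2(a) forbids disjoint paths from the head of $e$ to the tail of $f$ and from the head of $f$ to the tail of $e$. So $H$ can be drawn in a disc with the boundary order

$$\text{tail of } e,\quad \text{head of } e,\quad \text{head of } f,\quad \text{tail of } f .$$

Redraw $e$ and $f$ just outside the boundary. The unbounded face is then to the left of one and to the right of the other.

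In case (B), let $w$ be the center of the star. By Lemma 2(b), $H$ without the edge $we'$ can be drawn in a disc with the boundary order $w,f',e',g'$. Draw $f,e,g$ outside the disc. They are then consecutive around $w$, with $e$ in the middle, so both pairs are facial. ∎

**Theorem 3.** Let $G$ be 4-connected.

(a) If $G$ is nonplanar, then $\mathcal F$ is admissible if and only if it is nodal.

(b) If $G$ is planar and $D$ has no antiparallel arcs, then $\mathcal F$ is admissible if and only if it is nodal or facial.

*Proof:* Sufficiency is Lemma 1. Let $\mathcal F$ be admissible and not nodal.

The graph $G$ has no edge cut of size three, and every node has at least four neighbors. By Lemmas 3 and 4, each member with three or more arcs lies in a star and is disjoint from the other members in that star. By Lemma 3, each pair with a common end lies in a star. Since $\mathcal F$ is not nodal, it has a defect. Lemma 6 with $D^*=D$ shows that $G$ is planar. This proves (a).

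For (b), recall Whitney's theorem that the drawing of a 3-connected planar graph on the sphere is unique up to reflection. By Lemma 6, the pairs of every defect are facial in this drawing.

Suppose some member $F_j$ is not a facial pair. Then it belongs to no defect. It therefore lies in a star at some node $v$, and is disjoint from the other members in that star. It also contains two arcs which are not consecutive around $v$. For a pair this holds because the pair is not facial. For a larger set it holds because $v$ has degree at least four.

Split off these two arcs. The resulting graph $H$ is nonplanar, since contracting $vv^*$ in a drawing of $H$ would give a drawing of $G$ in which the two arcs are consecutive. By Lemma 5, the members other than $F_j$ are admissible in the new network.

Now take any defect of $\mathcal F$. Its four nodes are distinct in $G$, so in $H$ they do not include both $v$ and $v^*$. A defect of type (A) clearly remains one.

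A defect of type (B) remains one as well. If its center is not $v$, its arcs still meet at that center. If its center is $v$, none of its arcs has been moved, because $F_j$ either lies in the other star at $v$ or is disjoint from them.

Lemma 6 now says that $H$ is planar, a contradiction. Hence $\mathcal F$ is facial. ∎

Thus the two models of part (b) cannot be mixed. One pair outside the stars, or one overlap within a star, rules out every set of three arcs anywhere in the network.

## VII. SETS FAR FROM A STAR: UPPER AND LOWER BOUNDS

We now require $x$ in (1) to be integral. The rank functions are given by oracles. We count oracle calls and do not charge for other computation. For a set $F$, let $\delta(F)$ be the least number of arcs whose removal leaves a subset of a star.

**Theorem 4.** Suppose that removing a set $X$ of $\delta$ arcs from the members of $\mathcal F$ leaves an admissible family. Then the integer problem can be solved with $2^\delta p$ oracle calls, where $p$ is polynomial in the length of the explicit data and of the numbers $r_j(F_j)$. In particular, this holds for a single set $F$ with $\delta=\delta(F)$.

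*Proof:* We use the centerpoint method of Basu and Oertel [2]. Let $g(y)$ be the value of the linear program (1) with $x$ fixed at $y$ on $X$, where $g(y)=-\infty$ if the program is infeasible.

For integral $y$ its vertices are integral. Indeed, in the proof that (c) implies (a), the fixed coordinates can be subtracted from the block sums, leaving a block system of the admissible family. We must therefore maximize $g$ over integral $y$.

For a given $y$, the ellipsoid method with submodular minimization finds an optimal vertex or detects infeasibility in polynomially many calls. Moreover, the set-constraints returned by separation suffice to determine $g(y)$ [10, Chs. 6 and 10]. Let $\hat g$ be the value function when only these set-constraints are kept. It is known and concave, with $\hat g\ge g$ and $\hat g(y)=g(y)$.

Maintain a set $Y$ of candidates, initially all integer points within the capacities on $X$. Doignon's theorem [4] states that finitely many convex sets in $\mathbb R^\delta$ have a common integer point if every $2^\delta$ of them do. Apply it to the convex hulls of all subsets of $Y$ with more than $(1-2^{-\delta})|Y|$ elements. Any $2^\delta$ of these share a point of $Y$, so all of them share an integer point $y$.

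Solve the program at $y$, and keep only the candidates $y'$ with $\hat g(y')>\hat g(y)$. No discarded candidate is better than $y$. The convex hull of the retained candidates excludes $y$, so at most $(1-2^{-\delta})|Y|$ are retained. After at most $1+2^\delta\sum_{e\in X}\ln(u_e+1)$ rounds none remains. The best solution found is optimal, and if none was found the problem is infeasible. ∎

The next lemma prepares a lower bound which holds for every set $F$. Given $F'\subseteq F$ and a partition of the ends of its arcs into classes, the *quotient* is the digraph obtained by identifying the nodes in each class. Call it *simple* if it has no loops and no two arcs with the same tail and the same head.

**Lemma 7.** Let $s$ be a sufficiently large integer and let $\delta(F)\ge s$. Then some $F'\subseteq F$ with $|F'|\le s$ has a simple quotient $Q$ in which at least $2^{\lfloor s/500\rfloor}$ vectors $y\in\{0,1\}^{F'}$ have the same value of $\partial_Qy$.

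*Proof:* Choose a star containing as many arcs of $F$ as possible. Let $R$ consist of $s$ arcs of $F$ outside this star.

Suppose first that some star contains at least $s/100$ arcs of $R$. Then two different stars, with centers $v$ and $w$, each contain at least $s/100$ arcs of $F$. Possibly $v=w$. Put $t=2\lfloor s/500\rfloor$. Choose $t$ arcs of $F$ from each star so that their $2t$ other ends are distinct and differ from $v$ and $w$.

Identify these ends in pairs, one from each star. The quotient is simple and has at least $t/2$ arc-disjoint cycles. Choose a direction on each of $t/2$ such cycles, and let $y$ indicate the arcs which agree with the chosen directions. Reversing a direction changes $y$ by a circulation. This gives $2^{t/2}$ vectors as required.

Otherwise, assign the ends of the arcs of $R$ independently and uniformly to $q=\lfloor s/10\rfloor$ classes. A given arc becomes a loop, or acquires the same tail and head as another arc, with probability at most

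$$\frac1q+\frac{2s}{100q}+\frac{s}{q^2}<\frac14 .$$

The second term accounts for arcs sharing its tail or its head. An antiparallel arc can coincide with it only when both are loops, and the third term accounts for all other arcs. Thus some assignment gives a simple quotient on a set $F'$ of at least $3s/4$ arcs.

At a class of degree $d$, the quantity $\partial_Qy$ takes at most $d+1$ values. The number of possible vectors $\partial_Qy$ is therefore at most

$$(1+2s/q)^q\le22^{s/10}<2^{s/2}.$$

One of them is shared by at least $2^{s/4}$ vectors $y$. ∎

The final step hides one basis in a matroid, as in the lower bound for matroid parity in [13]. We also use the theorem of Thomas and Wollan [20] that in a $10\ell$-connected graph any $\ell$ disjoint pairs of nodes can be joined by disjoint paths.

**Theorem 5.** There are constants $\gamma>0$ and $k_0$ with the following property. Let $G$ be $k$-connected, and let $F\subseteq A$ satisfy $\min\{\delta(F),k\}\ge k_0$. Then there are data $b,u,c$ for which every deterministic algorithm solving the integer problem with the single set $F$ makes at least

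$$2^{\gamma\min\{\delta(F),\,k\}}$$

oracle calls for some rank function on $F$. All the numbers involved are polynomially bounded in $|A|$.

*Proof:* Apply Lemma 7 with $s=\lfloor\min\{\delta(F),k/100\}\rfloor$. Among the vectors it provides, at least a fraction $1/(s+1)$ have the same number $\rho$ of ones. Let $Z$ consist of all $0,1$ vectors on $F'$ with $\rho$ ones and this value of $\partial_Qy$. Then

$$|Z|\ge 2^{\lfloor s/500\rfloor}/(s+1). \tag{3}$$

Regard the members of $Z$ as sets. Two of them cannot differ by a single exchange, since their difference is a circulation in $Q$ and $Q$ is simple. Consequently, for every $Z'\subseteq Z$, declaring all $\rho$-subsets outside $Z'$ to be bases defines a sparse paving matroid on $F'$. Its rank function is $\rho-1$ on the members of $Z'$ and $\min\{|S|,\rho\}$ on every other set $S$.

We next realize $Q$ in $D$. The arcs of $F'$ have at most $2s$ ends, which we call terminals. Since $k\ge100s$, each terminal can be given two neighbors which are not terminals, all of these neighbors being distinct. Deleting the terminals leaves a $98s$-connected graph.

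List the terminals of each class in some order. By [20], we can join the second neighbor of each terminal to the first neighbor of the next terminal in its class, using disjoint paths which avoid the terminals. Thus the classes lie in disjoint trees, none of which uses an arc of $F'$. Choose one arc for each edge of these trees.

Put $u=1$ on $F'$, $u=2s$ on the tree arcs, and $u=0$ elsewhere. Fix $y^0\in Z$. Let $x^0$ equal $y^0$ on $F'$, $s$ on the tree arcs, and zero elsewhere. Put $b=\partial x^0$, and let $c$ be the indicator of $F'$.

The integer flows satisfying $b$ and $u$ restrict on $F'$ to exactly the $0,1$ vectors $y$ with $\partial_Qy=\partial_Qy^0$. One inclusion follows by summing the conservation equations over each tree. For the other, $y-y^0$ extends through the trees to a circulation of $D$, with absolute value at most $|F'|\le s$ on each tree arc.

Define the rank of $S\subseteq F$ to be the matroid rank of $S\cap F'$ plus $2s|S-F'|$. If $Z'=Z$, no feasible integer flow has value $\rho$ or more. If $Z'=Z-\{y\}$, the optimal value is $\rho$. These two rank functions differ only on sets $S$ with $S\cap F'=y$.

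An algorithm run on the first function must therefore query such a set for every $y\in Z$. It makes at least $|Z|$ calls, and (3) gives the result. ∎

In particular, when the connectivity is at least a fixed fraction of $\delta(F)$, the number of calls needed is $2^{\Theta(\delta(F))}$ up to a polynomial factor, for every set $F$. We do not determine this number in networks of small connectivity.
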